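# Optimal Repeated Distributed Resource Allocation under a Single Differential Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private algorithms for distributed resource allocation usually spend their whole privacy budget on one demand, whereas a dispatch system meets new demands indefinitely with the same generators. This paper determines the cost of serving $T$ public demands under a single budget $\epsilon$. There are $N\ge2$ agents with fixed convex costs on $[0,R]^m$ and gradients bounded by $P$. An eavesdropper reads every message, and two costs are adjacent when their gradients are within distance $\delta$. For $\delta/P\le\epsilon\le1$, we prove that the minimax expected excess cost per demand, among protocols that balance supply and demand exactly, is

$$
N\,\frac{\delta R}{\epsilon}\,\min\Big\{T,\ \Big(\frac{\epsilon P}{\delta}\Big)^{\frac{m}{m+1}}\Big\}^{1-\frac1m}
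$$

up to factors that depend only on $m$. The cost of pure differential privacy therefore grows sublinearly in $T$ and then stops growing. For economic dispatch ($m=1$), the worst-case loss per demand has the same order for infinitely many demands as for one, and no gradient bound is needed. The upper bounds hold on every strongly connected directed network. The lower bound covers arbitrary interactive protocols with independent local randomness.

## 1 Introduction

In distributed resource allocation (DRA), agents minimize the sum of their costs while their total supply meets a demand. The messages they exchange can expose these costs, and differential privacy (DP) limits the exposure (Dwork et al., 2006). In the main application, economic dispatch, the problem is solved again whenever the load changes, but the cost curves remain the same. A useful guarantee must therefore cover all dispatches together.

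Most existing guarantees cover the iterations of a single problem. This is the case for the coordinator-based methods of Han et al. (2017) and Hsu et al. (2016), the tracking methods of Ding et al. (2021) and Wu et al. (2022), and the infinite-horizon analysis of Maithripala et al. (2026). Feasibility under DP has also been studied for one problem at a time (Dvorkin et al., 2020; Muñoz Medina et al., 2021). Private online allocation (Yang et al., 2026) protects arriving users, not a persistent cost curve.

Our starting point is Huo et al. (2024). They obtain pure DP for DRA on directed networks, with adjacency defined by the distance between gradients. Their algorithm has summable step sizes, a restriction that Huang et al. (2024) proved necessary for gradient tracking with Laplace noise. It therefore eventually stops responding to the demand, and it also leaves a supply–demand mismatch. Huo et al. leave open the step-size restriction, the mismatch, and the trade-off between privacy and accuracy.

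There are two known ways to serve many demands. The first divides the budget among them, as Ravi (2026) does for repeated releases of electricity offer data. Under pure DP this multiplies the noise by $T$. The second, which is closest to our work, perturbs each cost function once and treats all later computation as post-processing (Nozari et al., 2018). That work measures adjacency by a weighted norm of expansion coefficients. To our knowledge, the optimal accuracy of repeated allocation under gradient-distance adjacency has not been determined. Table 1 summarizes the comparison.

**Table 1. Guarantees under one finite privacy budget.**

| | Problem | Adjacency | Problems solved | Exact balance |
|---|---|---|---|---|
| Ding et al. (2021), Wu et al. (2022) | DRA | Shifted gradients | One | No |
| Huo et al. (2024) | DRA | Gradient distance | One | No |
| Nozari et al. (2018) | Consensus optimization | Weighted coefficients | Any number, by post-processing | Not applicable |
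| This paper | DRA | Gradient distance | Any number, at optimal order | Yes |

The contributions are the following.

1) For one resource, each agent computes a single private block bid (**Algorithm 1**). For arbitrary convex costs on intervals of lengths $R_i$, the bids serve all feasible demands at once, with expected excess cost $O(\delta\sum_iR_i/\epsilon)$ (**Theorem 1**).

2) For $m\ge2$ resources, one initial release reduces the sensitivity of all later computations (**Algorithm 2**). The loss then grows as $T^{1-1/m}$, and for Lipschitz costs it stays bounded as $T\to\infty$ (**Theorem 2**). Both algorithms are $\epsilon$-DP for all convex costs (**Theorem 3**).

3) We prove a lower bound for all interactive protocols, using only smooth, strongly convex costs (**Theorem 4**). It yields the minimax law in the abstract, with no logarithmic gap (**Theorem 5**).

Section 2 states the model and Section 3 gives the algorithms. Sections 4 and 5 analyze accuracy and privacy. Section 6 proves optimality, and Section 7 concludes.

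*Notations:* $\|\cdot\|$ is the Euclidean norm. $\|\cdot\|_\infty$ is the maximum norm of a vector, or the supremum norm of a function on its agent's constraint set. $\mathrm{Lap}(b)$ is the Laplace law with scale $b$. The positive constants $c_m,C_m$ depend only on $m$ and may change from line to line.

## 2 Preliminaries and Problem Statement

### 2.1 Repeated Resource Allocation over Networks

For a demand $d\in\sum_i\mathcal W_i$, the allocation problem is

$$
F^*(d)=\min\Big\{F(\mathbf w)=\sum_{i=1}^NF_i(w_i)\ :\ \sum_{i=1}^Nw_i=d,\ \ w_i\in\mathcal W_i\Big\}.\tag{1}
$$

**Assumption 1.** Each private cost $F_i:\mathbb R^m\to\mathbb R$ is convex and does not change with time. Each $\mathcal W_i$ is a public, nonempty, compact convex set contained in a cube of side $R$.

The next assumption is used only where stated.

**Assumption 2.** Each $F_i$ is $P$-Lipschitz on $\mathcal W_i$, for a public constant $P\ge\delta/\epsilon$.

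Public demands $d_1,d_2,\dots\in\sum_i\mathcal W_i$ arrive one at a time and may depend on earlier messages. Their number $T$, finite or infinite, is known. The network answers $d_t$ with an allocation $\mathbf w_t$.

### 2.2 Communication Networks and Information Flows

The agents communicate over a strongly connected directed graph. The graph assumption of Huo et al. (2024) implies this property for the union of their two communication graphs.

In a *protocol*, each message and each local allocation is a measurable function of the agent's cost, its randomness, the public data and the messages it has seen. The agents' random sources are independent, so they share no secret keys. The sequence $\mathcal O$ of all messages is the *transcript*. A protocol is *balanced* if every $\mathbf w_t$ is almost surely feasible for (1) with demand $d_t$.

To *publish* a value is to flood it through the graph, which takes at most $N-1$ rounds. All agents can then evaluate any function of the published values, with ties broken by a fixed rule.

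### 2.3 Differential Privacy

**Definition 1** ($\delta$-adjacency). Two instances are adjacent if they differ only in the cost of one agent $i$, and the difference of the two costs is $\delta$-Lipschitz on $\mathcal W_i$.

This extends the definition of Huo et al. (2024) to nondifferentiable costs.

**Definition 2** ($\epsilon$-DP). A protocol is $\epsilon$-DP if $\mathbb P(\mathcal O\in S)\le e^\epsilon\,\mathbb P(\mathcal O'\in S)$ for every rule that generates the demands, every event $S$, and the transcripts $\mathcal O,\mathcal O'$ of any two adjacent instances.

A quantity has *sensitivity* $\Delta$ if, with all earlier publications fixed, it changes by at most $\Delta$ in $\|\cdot\|_\infty$ between adjacent instances. We use two standard mechanisms.

**(M1)** *Cube noise* of scale $b$ in $\mathbb R^n$ has density proportional to $e^{-\|z\|_\infty/b}$ (Hardt and Talwar, 2010; Steinke and Ullman, 2016). For $n=1$ it is Laplace noise. Adding it to a vector of sensitivity $\Delta$ incurs privacy loss at most $\Delta/b$. The norm $\|z\|_\infty$ has a Gamma law with shape $n$ and scale $b$, so

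$$
\mathbb E\|z\|_\infty=nb,\qquad \mathbb P(\|z\|_\infty>x)\le2^ne^{-x/(2b)}.\tag{2}
$$

**(M2)** The *exponential mechanism* samples with density proportional to $e^{-g/\tau}$ (McSherry and Talwar, 2007). If $g$ has sensitivity $\Delta$, the loss is at most $2\Delta/\tau$. On a finite set $\mathcal H$, we have $\mathbb Eg\le\min g+\tau\log|\mathcal H|$. If $g$ is bounded, closed and convex on a compact convex set of dimension $r\le m$, with Lebesgue measure on its affine hull, then

$$
\mathbb Eg\le\min g+m\tau.\tag{3}
$$

To see (3), normalize so that $g(0)=\min g=0$ and put $g=\infty$ off the set. By convexity, $\beta^r\int e^{-\beta g}=\int e^{-\beta g(x/\beta)}dx$ is nondecreasing in $\beta$. Its logarithmic derivative at $\beta=1/\tau$ is $r\tau-\mathbb Eg$.

### 2.4 Problem Formulation

For $\mathcal W_i=[0,R]^m$, define the minimax excess cost

$$
\mathcal C(T)=\inf\ \sup\ \mathbb E\big[F(\mathbf w_t)-F^*(d_t)\big].
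$$

The infimum is over balanced $\epsilon$-DP protocols. The supremum is over costs satisfying Assumptions 1 and 2, demand rules, and times $t\le T$. We determine the order of $\mathcal C(T)$ for every $T$. The answer involves the horizon

$$
T_*=(\epsilon P/\delta)^{m/(m+1)}.
$$

## 3 Algorithm Development

The difference $F_i(x)-F_i(y)$ has sensitivity $\delta\|x-y\|$. Hence the privacy cost of many comparisons is governed by their total length. Any $T$ points of the cube can be joined with total length $O(RT^{1-1/m})$, which suggests the exponent in our result. The algorithms must achieve this saving without knowing the relevant points in advance.

### 3.1 Certified Retries

Two of our routines are *trials* that succeed with constant probability. The result of a trial has a score $\sum_ig_i$, where participant $i$ can evaluate $g_i\ge0$ with sensitivity $\Delta'$. The following wrapper, in the spirit of Liu and Talwar (2019), gives a bound in expectation.

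**Retry with budget $\epsilon$.** The input is a trial and a threshold parameter $K$. For $k=1,2,\dots$, run the trial with budget $\epsilon_k=\epsilon/(4k^2)$ and fresh randomness. Each participant then publishes $g_i+\mathrm{Lap}(\Delta'/\epsilon_k)$. Return the first result for which these values sum to at most $5K/\epsilon_k$.

### 3.2 One Resource

Let $m=1$. Consider one agent, drop its index, and write $\mathcal W=[0,R]$ with $R>0$. Let $M(x)$ be the right derivative of $F$ for $x<R$, and the left derivative for $x=R$. For an interval $I=[x,y]$, put

$$
A(I)=(y-x)\big(M(y)-M(x)\big).
$$

The score of a convex piecewise linear bid $\tilde F$ on $\mathcal W$ is its largest regret at any price:

$$
\operatorname{reg}(\tilde F)=\sup\big\{F(w)-F(v)-p(w-v)\ :\ v,w\in\mathcal W,\ p\in\partial\tilde F(w)\big\}.
$$

It has sensitivity $\delta R$. The trial below refines a dyadic partition adaptively, as PrivTree does for counts (Zhang et al., 2016). It measures marginal costs more precisely on longer cells.

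> **Algorithm 1: Private block bid (one trial with budget $\epsilon$)**
>
> 1. Set $\eta_j=2^j\eta_0$ with $\eta_0=900\,\delta R/\epsilon$. Publish $\hat A=A(\mathcal W)+\mathrm{Lap}(4\delta R/\epsilon)$. Let $j_0$ be the least $j\ge0$ with $\eta_j\ge\hat A+\eta_0$. Start from the partition $\{\mathcal W\}$.
> 2. For $j=j_0,\dots,0$:
>    - For each length $\ell=R2^{-h}$ in the partition, let $n$ be the number of cells of that length. Publish the $2n$ values $\ell M(x)$ at their endpoints, with cube noise of scale $\eta_j/\big(16(2n+h+j+4)\big)$.
>    - Each published value $y$ gives a *reading* at its endpoint, namely the interval $[(y-\eta_j/8)/\ell,\ (y+\eta_j/8)/\ell]$.
>    - If $j>0$, halve every cell whose new right reading lies strictly above its new left reading.
> 3. Let $w^-(p)$ be the largest point with a reading strictly below $p$, or $0$ if there is none. Let $w^+(p)$ be the smallest point with a reading strictly above $p$, or $R$ if there is none. Set $S(p)=\big(w^-(p)+w^+(p)\big)/2$.
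> 4. Return a convex $\tilde F$ such that $p\in\partial\tilde F(w)$ exactly when $w\in[S(p-),S(p+)]$.

The supply curve $S$ is always a nondecreasing step function that runs from $0$ to $R$, so Step 4 is well defined. The agent obtains its final bid by applying Retry with $\Delta'=\delta R$ and $K=2700\,\delta R$. Every demand is then served by solving (1) with the bids in place of the costs.

### 3.3 Several Resources

Let $m\ge2$, and again drop the agent index. Partition the cube containing $\mathcal W$ dyadically. In each cell that meets $\mathcal W$, fix a public point of $\mathcal W$. Let $\pi_l(w)$ be the point of the depth-$l$ cell containing $w$. In particular, $\pi_0$ is a single point.

> **Algorithm 2: Repeated allocation after sensitivity reduction**
>
> 1. Choose mode (a) or (b). Let $k\ge0$ be the least integer with $2^{km}\ge T$ in mode (a), or with $2^{km}\ge T_*$ in mode (b). Set $\Delta=\sqrt m\,\delta R2^{-k}$.
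> 2. For $l=1,\dots,k$, publish the increments $F(\pi_l(w))-F(\pi_{l-1}(w))$, one for each depth-$l$ cell that meets $\mathcal W$. Add cube noise $z_l$ of scale $\sqrt m\,\delta R2^{1-l}/\epsilon_l$, where $\epsilon_l=\frac\epsilon8\,2^{-(k-l)/2}$.
> 3. Let $Y(w)$ be the sum of the $k$ published increments for the cells containing $w$. Privately form the supremum $G$ of all affine minorants on $\mathcal W$ of
> $$F(w)-F(\pi_k(w))+Y(w).\tag{4}$$
> 4. *Mode (a).* Serve each of the $T$ demands by the solver of Section 3.4, with costs $G_i$ and budget $\epsilon/(2T)$.
>
>    *Mode (b).* Fix a smallest $PR4^{-k}$-net $\mathcal H$, in supremum norm, of the convex $P$-Lipschitz functions on the cube that vanish at $\pi_0$. Publish a bid $\tilde F\in\mathcal H$ drawn by (M2), with score $\|\tilde F-G\|_\infty$ and $\tau=4\Delta/\epsilon$. Serve every demand by solving (1) with the bids.

Hierarchical noise as in Step 2 is familiar from private synthetic data (Boedihardjo et al., 2024; He et al., 2023). Here it serves a different purpose. The function $G$ remains private and close to $F$ up to a constant, but its sensitivity is reduced by the factor $2^{-k}$.

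### 3.4 A Balanced Solver for One Demand

Suppose that agent $i$ holds a bounded closed convex function $G_i$ on $\mathcal W_i$ with sensitivity $\Delta$. Write $G(\mathbf w)=\sum_iG_i(w_i)$ and $e(\mathbf w)=\sum_iw_i-d$.

We may assume that $d$ is in the relative interior of $\sum_i\mathcal W_i$. Otherwise, a proper supporting hyperplane at $d$ confines every feasible $w_i$ to a face of $\mathcal W_i$. Replacing the sets by these faces is a public step that lowers the dimension of their sum, and it can be repeated.

Let $V$ be the linear space parallel to the affine hull of the sum. If $V=\{0\}$, there is only one allocation. Otherwise, choose $\varrho>0$ such that $d+v\in\sum_i\mathcal W_i$ for all $v\in V$ with $\|v\|\le\varrho$.

A *piercing set* of a convex body $Q\subset V$ is a subset of $Q$ that meets every convex subset of volume at least $256^{-m}\operatorname{vol}Q$. There is always one with at most $n_m$ points, where $n_m$ depends only on $m$ (Lemma 3 in the Appendix). The solver combines column generation (Dantzig and Wolfe, 1960) with level sets of a cutting-plane model (Lemaréchal et al., 1995).

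> **Algorithm 3: Private level method (one trial with budget $\epsilon$)**
>
> Set $E_j=2^jK_mN\Delta/\epsilon$ and $\tau_j=24n_m2^{j/2}\Delta/\epsilon$, where $K_m$ is a sufficiently large constant depending only on $m$.
>
> 1. Each agent publishes $\|G_i\|_\infty+\mathrm{Lap}(2\Delta/\epsilon)$. Let $B$ be $E_0$ plus the absolute value of their sum. Put $H=2B/\varrho$ and $\mathcal P=\{p\in V:\|p\|\le H\}$.
> 2. Keep a list of columns $(\mathbf w^a,\gamma_a)$, starting with one public feasible allocation and the value $B$. Define $\ell_a(p)=\langle p,e(\mathbf w^a)\rangle-\gamma_a$ and $\varphi=\max_a\ell_a$. Let $j_0$ be the least $j\ge0$ with $E_j\ge4(2B+H\max\|e\|)$, where the maximum is over $\prod_i\mathcal W_i$.
> 3. For $j=j_0,\dots,0$, take a piercing set of $Q=\{p\in\mathcal P:\varphi(p)\le\min_{\mathcal P}\varphi+E_j\}$ with at most $n_m$ points. For each of its prices $q$:
>    - Agent $i$ draws $w_i$ by (M2), with $g=G_i-\langle q,\cdot\rangle$ and $\tau=\tau_j$. It publishes $w_i$ and $G_i(w_i)+\mathrm{Lap}(\tau_j)$.
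>    - Add the column $(\mathbf w,\gamma)$, where $\gamma$ is $E_j/64$ plus the sum of the published costs. Denote its affine function by $\ell_q$.
> 4. Choose convex weights $\lambda_a$ that minimize $\sum_a\lambda_a\gamma_a+H\|e(\bar{\mathbf w})\|$, where $\bar{\mathbf w}=\sum_a\lambda_a\mathbf w^a$. Put $\bar e=e(\bar{\mathbf w})$.
> 5. If $\bar e=0$, set $\mathbf w=\bar{\mathbf w}$. Otherwise, choose $\mathbf w'\in\prod_i\mathcal W_i$ with $e(\mathbf w')=-\varrho\bar e/\|\bar e\|$, and set $\mathbf w=(\varrho\bar{\mathbf w}+\|\bar e\|\mathbf w')/(\varrho+\|\bar e\|)$.
> 6. Return $\mathbf w$ and the level-$0$ price $q$ with the smallest $\ell_q(q)$.

The returned allocation is always feasible. Its score is $\sum_ig_i(w_i,q)$, where

$$
g_i(w,q)=G_i(w)-\langle q,w\rangle-\min_{v\in\mathcal W_i}\big\{G_i(v)-\langle q,v\rangle\big\}.
$$

The *solver* is Retry applied to Algorithm 3, with $\Delta'=2\Delta$ and $K=K_mN\Delta$.

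## 4 Accuracy Analysis

**Lemma 1.** *Suppose that a trial has $n$ participants and that $K\ge n\Delta'$. Suppose also that, for every budget $\epsilon'$, its score is at most $K/\epsilon'$ with probability at least $3/4$. Then Retry stops almost surely, and the expected score of its result is at most $288K/\epsilon$.*

**Proof.** The total test noise $Z_k$ of attempt $k$ satisfies $\mathbb E|Z_k|\le K/\epsilon_k$. By Markov's inequality, $|Z_k|\le4K/\epsilon_k$ with probability at least $3/4$. Each attempt is therefore accepted with probability at least $1/2$.

An accepted result has score at most $5K/\epsilon_k+|Z_k|$. Since $Z_k$ is independent of whether attempt $k$ is reached, the expected score is at most $\sum_k2^{1-k}\,6K/\epsilon_k=288K/\epsilon$. ∎

### 4.1 One Resource

**Theorem 1.** *Let $m=1$, let Assumption 1 hold, and let $R_i$ be the length of $\mathcal W_i$. For the bids of Section 3.2 there is a random variable $X$, with*

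$$
\mathbb EX\le C\,\frac\delta\epsilon\sum_iR_i
$$

*for an absolute constant $C$, such that the following holds. For every nonempty compact convex set $\mathcal K\subset\prod_i\mathcal W_i$, every minimizer $\tilde{\mathbf w}$ of $\sum_i\tilde F_i$ on $\mathcal K$ satisfies $F(\tilde{\mathbf w})-\min_{\mathcal K}F\le X$. In particular, $X$ bounds the excess cost of all feasible demands simultaneously.*

**Proof.** Agents with $R_i=0$ contribute nothing. We first analyze one trial of one agent.

Call the trial good if $A(\mathcal W)\le\eta_{j_0}$ and every reading contains the true value $M(x)$. The first condition fails with probability less than $1/8$. By (2), the noise for a pair $(h,j)$ exceeds $\eta_j/8$ with conditional probability at most $e^{-h-j-4}$. These bounds sum to less than $1/8$. So the trial is good with probability at least $3/4$, and we assume from now on that it is.

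*Cell areas.* Every cell read at level $j$ has $A(I)\le\eta_j$. This holds at level $j_0$. If a cell is halved, each half has at most half its area, because $M$ is monotone. If it is not halved, its right published value exceeds the left one by at most $\eta_j/4$, and so $A(I)\le\eta_j/2$. In both cases the bound passes to level $j-1$.

*Regret at a price.* Fix $p$. Since all readings are correct, $w^-(p)\le w^+(p)$, and $F(v)-pv$ has a minimizer over $\mathcal W$ between these two points. Put $w=S(p)$ and $\Lambda=w^+(p)-w^-(p)$. If $\Lambda=0$, then $w$ has no regret. Suppose that $\Lambda>0$, and let $I=[x,y]$ be a final cell containing $w$.

We claim that $|I|\ge\Lambda/4$. Otherwise $I\ne\mathcal W$, and the parent of $I$ contains $w$ and has length less than $\Lambda/2$. Both endpoints of the parent then lie strictly between $w^-(p)$ and $w^+(p)$, so all their readings contain $p$. This is impossible, because the parent was halved on the basis of two disjoint readings.

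Since $x<w^+(p)$ and $y>w^-(p)$, the level-$0$ readings of $I$ give

$$
M(x)\le p+\frac{\eta_0}{4|I|},\qquad M(y)\ge p-\frac{\eta_0}{4|I|}.
$$

We also have $M(y)-M(x)\le\eta_0/|I|$. Hence

$$
|M(w)-p|\le\frac{5\eta_0}{4|I|}\le\frac{5\eta_0}{\Lambda}.
$$

A minimizer lies within $\Lambda/2$ of $w$, so convexity bounds the regret of $w$ at price $p$ by $3\eta_0$.

Regret is continuous in $p$ and convex in $w$. The same bound therefore holds on all of $[S(p-),S(p+)]$, which gives $\operatorname{reg}(\tilde F)\le3\eta_0$. By Lemma 1, the final bids satisfy $\mathbb E\operatorname{reg}(\tilde F_i)\le C\delta R_i/\epsilon$.

*From regret to cost.* Let $X=\sum_i\operatorname{reg}(\tilde F_i)$, and extend each bid to $\mathbb R$ by continuing its two end pieces. Optimality of $\tilde{\mathbf w}$ gives $p_i\in\partial\tilde F_i(\tilde w_i)$ with $\sum_ip_i(\tilde w_i-v_i)\le0$ for all $\mathbf v\in\mathcal K$. Therefore

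$$
F(\tilde{\mathbf w})-F(\mathbf v)\le X+\sum_ip_i(\tilde w_i-v_i)\le X.\qquad∎
$$

### 4.2 Several Resources

**Lemma 2.** *The solver of Section 3.4 stops almost surely. It returns a feasible allocation whose expected excess cost, measured by $G$, is at most $C_mN\Delta/\epsilon$.*

**Proof.** See Appendix A.2. ∎

We also use the entropy theorem of Bronshtein (1976). For $0<\eta\le PR$, the convex $P$-Lipschitz functions on a cube of side $R$ that vanish at a given point have an $\eta$-net $\mathcal H$ in supremum norm with

$$
\log|\mathcal H|\le C_m(PR/\eta)^{m/2}.\tag{5}
$$

**Theorem 2.** *Let $m\ge2$ and let Assumption 1 hold.*

i) *For finite $T$, mode (a) of Algorithm 2 is balanced. For every demand rule and every $t\le T$,*
$$
\mathbb E\big[F(\mathbf w_t)-F^*(d_t)\big]\le C_mN\frac{\delta R}{\epsilon}\,T^{1-1/m}.
$$

ii) *Under Assumption 2, the bids of mode (b) satisfy the conclusion of Theorem 1 with*
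$$
\mathbb EX\le C_mN\frac{\delta R}{\epsilon}\,T_*^{1-1/m}.
$$

**Proof.** Consider one agent, and put $F^\circ=F-F(\pi_0)$ and $\zeta=\sum_l\|z_l\|_\infty$. The increments telescope, so the function (4) is within $\zeta$ of $F^\circ$. The convex envelope is monotone, commutes with adding constants, and fixes $F^\circ$. Hence

$$
\|G-F^\circ\|_\infty\le\zeta.\tag{6}
$$

There are at most $2^{lm}$ increments at depth $l$. By (2), and since $m\ge2$,

$$
\mathbb E\zeta\le C_m\frac{\delta R}\epsilon\sum_{l=1}^k2^{l(m-1)+(k-l)/2}\le C_m\frac{\delta R}\epsilon\,2^{k(m-1)}.\tag{7}
$$

i) By (6), the excess cost under $F$ exceeds the excess cost under $G$ by at most $2\sum_i\zeta_i$. Apply Lemma 2 conditionally on the past and on $d_t$. The expected excess cost is at most

$$
C_mN\frac{\delta R}\epsilon\big(2^{k(m-1)}+T2^{-k}\big).
$$

The claim follows from $T^{1/m}\le2^k\le2T^{1/m}$.

ii) The function $w\mapsto\min_{v\in\mathcal W}\{F^\circ(v)+P\|w-v\|\}$ is a convex $P$-Lipschitz extension of $F^\circ$ from $\mathcal W$ to the cube. So some element of $\mathcal H$ has score at most $PR4^{-k}+\zeta$. By (5), $\log|\mathcal H|\le C_m2^{km}$. Then (M2) and (6) give

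$$
\mathbb E\|\tilde F-F^\circ\|_\infty\le PR4^{-k}+2\,\mathbb E\zeta+C_m\frac{\delta R}\epsilon\,2^{k(m-1)}.
$$

Since $2^{k(m+1)}\ge\epsilon P/\delta$, the first term is at most $(\delta R/\epsilon)2^{k(m-1)}$. Use (7) and $2^k\le2T_*^{1/m}$, and take $X=2\sum_i\|\tilde F_i-F_i^\circ\|_\infty$. ∎

**Remark 1.** In Theorems 1 and 2(ii), the set $\mathcal K$ may change arbitrarily over time. The same bids therefore cover public line limits and ramp limits at no further privacy cost.

## 5 Differential Privacy Analysis

**Theorem 3.** *Under Assumption 1, the protocol of Section 3.2 and both modes of Algorithm 2 are $\epsilon$-DP for the entire transcript. Privacy does not require the costs to satisfy Assumption 2.*

**Proof.** Given the past, each random publication depends on the cost of only one agent. The likelihood ratio of a finite transcript is thus a product over the publications of the agent whose cost changed. It suffices to bound the sum of that agent's losses along every transcript. The inequality of Definition 2 then extends to infinite transcripts by the monotone class theorem.

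*Retry.* If each trial respects its budget, the trials and tests together lose at most $2\sum_k\epsilon/(4k^2)<\epsilon$.

*Algorithm 1.* The quantity $A(\mathcal W)$ has sensitivity $2\delta R$, so Step 1 loses $\epsilon/2$. At level $j$, let $n_h$ be the number of cells of length $R2^{-h}$. The values published for them have sensitivity $\delta R2^{-h}$. Every partition satisfies $\sum_hn_h2^{-h}=1$, so the loss at this level is at most

$$
\frac{16\,\delta R}{\eta_j}\sum_{h\ge0}2^{-h}(2n_h+h+j+4)=\frac{32\,\delta R\,(j+6)}{\eta_j}.
$$

The sum over all $j\ge0$ is $448\,\delta R/\eta_0<\epsilon/2$, whatever $j_0$ is.

*Algorithm 3.* Step 1 loses $\epsilon/2$. Each price at level $j$ loses at most $3\Delta/\tau_j$. Step 3 therefore loses at most $\frac\epsilon8\sum_{j\ge0}2^{-j/2}<\epsilon/2$. The other steps use only public values.

*Algorithm 2.* The points $\pi_l(w)$ and $\pi_{l-1}(w)$ lie in one cell of diameter $\sqrt mR2^{1-l}$. Step 2 thus loses at most $\sum_l\epsilon_l<\epsilon/2$.

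Now fix the published function $Y$. Since $\|w-\pi_k(w)\|\le\sqrt mR2^{-k}$, the function (4) has sensitivity $\Delta$. The convex envelope does not increase supremum distances, so $G$ has sensitivity $\Delta$ as well. Mode (a) then loses at most $T\cdot\epsilon/(2T)=\epsilon/2$, and mode (b) loses at most $2\Delta/\tau=\epsilon/2$. ∎

**Remark 2.** The bids need not be broadcast. As in Nozari et al. (2018), each agent can use its bid locally in any nonprivate distributed solver, with constant step sizes and no further noise. This is consistent with Huang et al. (2024), whose impossibility result concerns gradient tracking on the true costs.

## 6 Optimality Analysis

The lower bound allows the protocol to know all demands in advance, to exchange infinitely many messages, and to violate the balance constraint. It combines a volume argument (Hardt and Talwar, 2010) with the conditional independence of the parties given a transcript (see McGregor et al., 2010).

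**Theorem 4.** *Let $N\ge2$, $0<\epsilon\le1$ and $\mathcal W_i=[0,R]^m$. For an integer $k\ge1$, put $n=k^m$ and*

$$
L=\frac{2k^{m+1}\delta}{3\sqrt m\,\epsilon R}.
$$

*There are demands $d_1,\dots,d_n$ and a distribution over smooth costs, with $\frac L2I\preceq\nabla^2F_i\preceq\frac{3L}2I$ and $\|\nabla F_i\|\le k^{m+1}\delta/\epsilon$ on $\mathcal W_i$, such that every $\epsilon$-DP protocol satisfies*

$$
\frac1n\sum_{t=1}^n\mathbb E\Big[\|\mathbf w_t-\mathbf w_t^*\|^2+\Big\|\sum_iw_{i,t}-d_t\Big\|^2\Big]\ge c_m\frac{NR^2}{k^2}.\tag{8}
$$

*Here $\mathbf w_t^*$ is the optimal allocation for $d_t$.*

**Proof.** *The instances.* Fix a smooth function $\chi$, supported in the open ball of radius $1/2$, with $\chi(x)=x_1$ for $\|x\|\le1/4$. Let $\kappa\ge4$ bound $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$. It depends only on $m$.

Divide the cube into $n$ cells of side $s=R/k$, with centers $u_t$, and set $d_t=Nu_t$. Put

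$$
a=\frac{Ls}{2\kappa}=\frac{n\delta}{3\sqrt m\,\kappa\epsilon}.
$$

Draw all $\theta_{i,t}$ independently and uniformly from $[-a,a]$, and define

$$
F_i(w)=\frac L2\|w\|^2-\sum_{t=1}^n\theta_{i,t}\,s\,\chi\Big(\frac{w-u_t}s\Big).
$$

The terms of the sum have disjoint supports. The sum therefore has gradient norm at most $\kappa a$ and Hessian norm at most $\kappa a/s=L/2$. On the cube, $\|\nabla F_i\|\le\sqrt mLR+\kappa a\le k^{m+1}\delta/\epsilon$.

Let $\bar\theta_t=\frac1N\sum_i\theta_{i,t}$, and let $\mathbf e_1$ be the first coordinate vector. Then

$$
w_{i,t}^*=u_t+\frac{\theta_{i,t}-\bar\theta_t}{L}\,\mathbf e_1.\tag{9}
$$

Indeed, these points sum to $d_t$ and lie within $2a/L\le s/4$ of $u_t$. At these points all agents have the same gradient, $Lu_t-\bar\theta_t\mathbf e_1$.

*Reduction to the eavesdropper.* Let $U_i$ consist of $\theta_i=(\theta_{i,t})_t$ and the randomness of agent $i$. The $U_i$ are independent. Each message is a function of one $U_i$ and of earlier messages. By induction, the $U_i$ are conditionally independent given any finite part of the transcript that starts at its beginning. By martingale convergence, they are also conditionally independent given $\mathcal O$.

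We may assume that the left side of (8) is finite. Put $\hat{\mathbf w}_t=\mathbb E[\mathbf w_t\mid\mathcal O]$. Conditional independence gives

$$
\mathbb E\|\mathbf w_t-\hat{\mathbf w}_t\|^2=\mathbb E\Big\|\sum_i(w_{i,t}-\hat w_{i,t})\Big\|^2\le\mathbb E\Big\|\sum_iw_{i,t}-d_t\Big\|^2.
$$

So the $t$-th term of (8) is at least $\frac12\mathbb E\|\hat{\mathbf w}_t-\mathbf w_t^*\|^2$.

*The eavesdropper's error.* Fix $i$ and the parameters of all other agents. Solving the first coordinate of (9) for $\theta_{i,t}$, with $\hat w_{i,t}$ in place of $w_{i,t}^*$, defines an estimator $\hat\theta_i(\mathcal O)$. Since $1-1/N\ge1/2$, it satisfies

$$
|\hat\theta_{i,t}-\theta_{i,t}|\le2L\|\hat w_{i,t}-w_{i,t}^*\|.\tag{10}
$$

Because $\kappa a\le n\delta/\epsilon$, the segment from $\theta_i$ to $0$ splits into $\lceil n/\epsilon\rceil$ adjacent steps. The law of $\mathcal O$ under $\theta_i$ is thus at most $e^{n+\epsilon}\le e^{2n}$ times its law under $\theta_i=0$.

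A ball of radius $\sqrt n\,a/32$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,a/32)^n$. Integrating over $\theta_i$ gives

$$
\mathbb P\Big(\|\hat\theta_i-\theta_i\|\le\frac{\sqrt n\,a}{32}\Big)\le\Big(\frac{e^2\sqrt{2\pi e}}{64}\Big)^n\le\frac12.
$$

Hence $\mathbb E\|\hat\theta_i-\theta_i\|^2\ge na^2/2048$. By (10) and $a/L=s/(2\kappa)$, we obtain $\sum_t\mathbb E\|\hat w_{i,t}-w_{i,t}^*\|^2\ge c_mns^2$. Averaging over the other parameters and summing over $i$ proves (8). ∎

Combining the bounds gives the main result.

**Theorem 5.** *Let $N\ge2$, $m\ge1$, $\delta/P\le\epsilon\le1$ and $1\le T\le\infty$. On every strongly connected directed network,*

$$
c_mN\frac{\delta R}\epsilon\min\{T,T_*\}^{1-1/m}\ \le\ \mathcal C(T)\ \le\ C_mN\frac{\delta R}\epsilon\min\{T,T_*\}^{1-1/m}.
$$

*The same bounds hold if the costs are also required to be smooth and $\mu$-strongly convex, provided that $\mu\le c_m\frac{\delta}{\epsilon R}\min\{T,T_*\}^{1+1/m}$. For $T\ge T_*$, this condition is $\mu\le c_mP/R$.*

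**Proof.** For $m=1$, the upper bound follows from Theorem 1. For $m\ge2$, use Theorem 2(i) if $T\le T_*$, and Theorem 2(ii) otherwise. These protocols are private by Theorem 3.

For the lower bound, apply Theorem 4 with $k=\lfloor\min\{T,T_*\}^{1/m}\rfloor\ge1$. Then $n\le T$, and the costs are $P$-Lipschitz because $k^{m+1}\le\epsilon P/\delta$. A balanced protocol has no mismatch, and strong convexity gives

$$
F(\mathbf w_t)-F^*(d_t)\ge\frac L4\|\mathbf w_t-\mathbf w_t^*\|^2.
$$

By (8), some instance and some time have expected excess cost at least $c_mLNR^2/k^2$, which is of order $N(\delta R/\epsilon)k^{m-1}$. Finally, $k\ge\frac12\min\{T,T_*\}^{1/m}$. The statement about $\mu$ holds because these costs are $L/2$-strongly convex. ∎

**Remark 3.** A release that is made once, without knowledge of the demands, and then used to serve any demand is subject to the lower bound for $T=\infty$. In the setting of Theorem 5, sealed bids therefore have optimal order when $m=1$ or $T\ge T_*$. For $m\ge2$ and $T<T_*$, using the demands gains a factor of order $(T_*/T)^{1-1/m}$.

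## 7 Conclusion and Future Work

One finite privacy budget suffices to serve infinitely many demands with exact balance, and Theorem 5 gives the optimal excess cost for every horizon. With one resource, repetition changes the worst-case loss per demand only by a constant factor. With $m$ resources, the loss grows as $T^{1-1/m}$ until $T$ reaches $(\epsilon P/\delta)^{m/(m+1)}$.

These results describe fundamental limits. The constants are large and have not been optimized, and mode (b) of Algorithm 2 searches an exponentially large net. An efficient bid for $m\ge2$ and the sharp dependence on $m$ are left open. Approximate DP and private costs that drift over time are further directions.

## A Appendix

### A.1 Preliminary Lemma

**Lemma 3.** *Every convex body $Q$ of dimension at most $m$ has a piercing set with at most $n_m$ points, where $n_m$ depends only on $m$.*

**Proof.** By John's theorem, after an affine map, $Q$ contains the unit ball and lies in the ball of radius $m$. A convex subset of relative volume at least $256^{-m}$ then has volume at least $c_m$ and diameter at most $2m$. All axes of its John ellipsoid are therefore at least $c_m$. The points in $Q$ of a sufficiently fine grid, with spacing depending only on $m$, form a piercing set. ∎

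### A.2 Proof of Lemma 2

Define the dual function

$$
f(p)=\max_{\mathbf w\in\prod_i\mathcal W_i}\big\{\langle p,e(\mathbf w)\rangle-G(\mathbf w)\big\}.
$$

Let $f^*=\min_{\mathcal P}f$ and $\mathcal L(x)=\{p\in\mathcal P:f(p)\le f^*+x\}$. For feasible $\mathbf w$, the score equals $G(\mathbf w)+f(q)$, which bounds the excess cost by weak duality. By Lemma 1, it suffices to show that one trial has score at most $E_0$ with probability at least $3/4$.

**i) The good event.** If $K_m\ge16$, Markov's inequality gives $B\ge\sum_i\|G_i\|_\infty$ with probability at least $7/8$.

Call a query at level $j$ good if $\sum_ig_i(w_i,q)$ plus the absolute value of its total Laplace noise is at most $E_j/64$. By (3), a query fails with conditional probability at most $64(m+1)N\tau_j/E_j$. The sum of these bounds over all queries is at most $C_mK_m^{-1}\sum_j2^{-j/2}$. This is at most $1/8$ when $K_m$ is large.

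Assume from now on that $B\ge\sum_i\|G_i\|_\infty$ and that all queries are good. Then every column satisfies $\gamma_a\ge G(\mathbf w^a)$, and hence $\ell_a\le f$. Every price $q$ queried at level $j$ also satisfies

$$
\ell_q(q)\ge f(q)-E_j/32.\tag{11}
$$

**ii) An invariant.** We show that at the start of the level with $E=E_j$,

$$
\min_{\mathcal P}\varphi\ge f^*-E/4,\qquad \operatorname{vol}Q\le8^m\operatorname{vol}\mathcal L(E).\tag{12}
$$

Initially $\varphi\equiv-B$, and $-B\le f\le B+H\max\|e\|$ on $\mathcal P$. The choice of $j_0$ gives (12), with $Q=\mathcal L(E)=\mathcal P$.

Assume (12), and let $\varphi'$ be the model after this level. Since $\varphi\le f$, we have $\mathcal L(E/16)\subset Q$. By convexity,

$$
\operatorname{vol}\mathcal L(E/16)\ge16^{-m}\operatorname{vol}\mathcal L(E)\ge128^{-m}\operatorname{vol}Q.\tag{13}
$$

For any $p\in Q$, the convex set $\frac12\big(p+\mathcal L(E/16)\big)\subset Q$ thus has relative volume at least $256^{-m}$. It contains a queried price $q=(p+z)/2$ with $z\in\mathcal L(E/16)$. Since $\ell_q$ is affine and $\ell_q\le f$, (11) gives

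$$
\varphi'(p)\ge2\ell_q(q)-\ell_q(z)\ge f^*+2\big(f(q)-f^*\big)-E/8.\tag{14}
$$

For $p\in\mathcal P\setminus Q$, we have $\varphi'(p)\ge\varphi(p)>f^*+3E/4$. Hence $\min_{\mathcal P}\varphi'\ge f^*-E/8$, which is the first part of (12) for the next level.

Let $Q'$ be the next level set, and take $p\in Q'$. Then $\varphi'(p)\le f^*+E/2$, so $p\in Q$. By (14), the corresponding $q$ lies in $\mathcal L'=\mathcal L(E/2)$. If $p^*$ minimizes $f$ on $\mathcal P$, then

$$
p=p^*+2\Big(q-\frac{z+p^*}2\Big)\in p^*+2(\mathcal L'-\mathcal L').
$$

The inequality of Rogers and Shephard (1957) gives $\operatorname{vol}(\mathcal L'-\mathcal L')\le4^m\operatorname{vol}\mathcal L'$. Thus $\operatorname{vol}Q'\le8^m\operatorname{vol}\mathcal L'$, and the induction is complete.

**iii) The output.** After level $0$ we have $\min_{\mathcal P}\varphi\ge f^*-E_0/8$. By the minimax theorem, the minimum in Step 4 equals $-\min_{\mathcal P}\varphi$.

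By convexity, Step 5 increases $G$ by at most $2B\|\bar e\|/\varrho=H\|\bar e\|$. Therefore

$$
G(\mathbf w)\le G(\bar{\mathbf w})+H\|\bar e\|\le\sum_a\lambda_a\gamma_a+H\|\bar e\|\le-f^*+E_0/8.
$$

By (13), some level-$0$ price lies in $\mathcal L(E_0/16)$. By (11), the returned price then satisfies $f(q)\le f^*+E_0/16+E_0/32$. Adding the two bounds gives $G(\mathbf w)+f(q)\le E_0$. ∎
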